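\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Likelihood Inference for the Cutoff of a Power Law: Chi-Squared Validity and the Critical Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy-tailed data are often fitted by a power law $x^{-1-\gamma}$ damped by a factor $\rme^{-\lambda x}$, as in Sichel's generalized inverse Gaussian-Poisson (GIGP) model. The cutoff is then assessed by referring a likelihood ratio to the $\chi^2_1$ law. We determine when this is legitimate, for independent samples from smooth identifiable parametric models with fixed support and infinite-variance tail index $0<\gamma<2$; the index itself may be estimated. Wilks' theorem fails near $\lambda=0$ unless $\gamma=1/2$. Nevertheless, $\chi^2_1$ tests and confidence sets for $\lambda$ are asymptotically valid, uniformly over bounded sets of $\lambda\ge0$, if and only if $\gamma\ge1/2$. Two degrees of freedom suffice for every $\gamma\in(0,2)$, and this is sharp as $\gamma\to0$. The main step is an exact inequality: in the tempered stable family of index $1/2\le\gamma<2$, the deviance is stochastically dominated by $\chi^2_1$ for every tempering and every sample size. The proof combines a polar representation of these laws with a Pick property of the inverse signed root of the deviance.
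\end{abstract}

\noindent\emph{MSC\,2020:} Primary 62F25; Secondary 60E07, 60E15, 62E20, 62P25

\section{Introduction}

Does an observed power law continue indefinitely, or is it cut off? In informetrics, this question separates Lotka's law of scientific productivity from the \emph{generalized inverse Gaussian-Poisson (GIGP)} model of Sichel \cite{Sichel}, whose frequencies decay like $j^{\nu-1}\theta^j$. It is also central to the debate on scale-free networks: Broido and Clauset \cite{BC} found a cutoff to be favored in about half of their data sets.

The standard tool is the likelihood ratio, calibrated by Wilks' theorem \cite{Wilks}. Clauset, Shalizi and Newman \cite[Appendix~C]{CSN} prescribe a chi-squared calibration for this nested comparison, and it is used for related models in \cite{CDS}. But Wilks' theorem does not apply. The pure power law lies on the boundary of the model. Moreover, the score for the cutoff is essentially the observation itself, so the Fisher information is infinite when the density exponent is below $3$. The usual boundary correction \cite{Chernoff,SL} therefore does not apply either.

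The difficulty is not confined to one parameter value. Bogachev, Nuermaimaiti and Voss \cite{BNV} showed that a GIGP sample of size $M$, with $-1\le\nu<0$ and $\theta\to1$, has two regimes governed by a quantity $B\asymp M(1-\theta)^{-\nu}$. If $B\to\infty$, the scaled Young diagram of the sample has a \emph{limit shape}. If $B$ is bounded, the regime is \emph{chaotic} and the top of the diagram is Poissonian. A data analyst does not know the regime in advance, since it depends on the parameter being estimated. A confidence set for the cutoff must thus be valid in both regimes at once.

In this paper, we decide when the chi-squared calibration has this property. For a density exponent $1+\gamma\in(1,3)$, it does so precisely when $1+\gamma\ge3/2$ (Theorem \ref{th:main}). In GIGP terms, the condition is $\nu\le-1/2$. The borderline $\nu=-1/2$ is the inverse Gaussian-Poisson case, which Sichel used for Lotka's data, and it is the only value in $(-2,0)$ for which Wilks' theorem holds uniformly. For exponents below $3/2$, the usual test rejects a true power law too often. The usual boundary correction does so for all exponents in $(1,3)$.

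The result rests on an exact inequality for tempered stable laws (Theorem \ref{th:ineq}), which appears to be new. Its case of equality, the inverse Gaussian law, is due to Shuster \cite{Shuster}. Bartlett's correction \cite{Lawley} predicts the direction of the inequality when $B$ is large, but says nothing about the chaotic regime. Harremo\"es \cite{Har} obtained one-sided tail bounds for signed likelihood roots in several classical exponential families; our inequality depends on a compensation between the two tails.

Several other ingredients have precedents. Tempered stable limits of sums are studied in \cite{CM}. Battey, McCullagh and Xiang \cite{BMX} found stable boundary limits for likelihood inference in two-component mixtures, and del Castillo and L\'opez-Ratera \cite{CL} treated boundary points of exponential families under moment conditions. Our polar representation extends the integral formula of Zolotarev and Kanter \cite{Zol,Kanter} to tempered laws, and the signed root is the familiar variable of saddlepoint theory \cite{LR}. Uniformity is established along drifting parameter sequences, as in \cite{AG}.

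Section \ref{sec:2} describes the models and Section \ref{sec:3} states the results. The polar representation is derived in Section \ref{sec:4} and the inequality is proved in Section \ref{sec:5}. Section \ref{sec:6} transfers it to models with nuisance parameters, and Section \ref{sec:7} concludes. Appendix \ref{sec:A} checks our assumptions for the GIGP family.

\section{Setting the scene}\label{sec:2}
\subsection{Power laws with a cutoff}

Let $X_1,\dots,X_M$ be independent with density
\begin{equation}\label{eq:model}
f(x;\beta,\lambda)=\frac{w(x;\beta)\,\rme^{-\lambda x}}{W(\beta,\lambda)}\qquad(\beta\in\Xi,\ 0\le\lambda\le\Lambda)
\end{equation}
with respect to a fixed $\sigma$-finite measure $m$ on $[0,\infty)$. Here $W$ is the normalizing constant, and $\Xi\subset\RR^d$ is compact and convex ($d=0$ is allowed). The true nuisance parameter $\beta_0$ is a fixed interior point of $\Xi$. We write $\PP_\lambda$ and $\EE_\lambda$ for probability and expectation under $(\beta_0,\lambda)$.

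\begin{assumption}\label{as:1}
In a neighborhood of $\Xi$, the weights $w(x;\beta)$ are positive and of class $C^3$ in $\beta$. The derivatives of $\log w$ in $\beta$ of orders $1$, $2$, $3$ are bounded by $C\log^C(2+x)$, and $\int(1+x)^\varepsilon\sup_\beta w(x;\beta)\,m(\rmd x)<\infty$ for some $\varepsilon>0$.
\end{assumption}

\begin{assumption}\label{as:2}
Distinct pairs $(\beta,\lambda)$ give distinct laws. The functions $1$, $x$ and the components of $g(x):=\nabla_\beta\log w(x;\beta_0)$ are linearly independent modulo $m$-null sets.
\end{assumption}

\begin{assumption}\label{as:3}
For some $c>0$ and $0<\gamma<2$, we have $\PP_0(X_1>x)\sim(c/\gamma)\,x^{-\gamma}$ as $x\to\infty$.
\end{assumption}

Let $L(\beta,\lambda)=\sum_i\log f(X_i;\beta,\lambda)$. The profile likelihood ratio statistic is
\begin{equation*}
T_M(\lambda)=2\max_{\beta,\lambda'}L(\beta,\lambda')-2\max_\beta L(\beta,\lambda).
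\end{equation*}
A critical value $t$ gives the confidence set $\{\lambda\colon T_M(\lambda)\le t\}$, and the pure power law is rejected when $T_M(0)>t$.

\subsection{Examples}

\emph{(a) The power law with exponential cutoff} \cite{CSN}. Here $w(x;\beta)=x^{-\beta}$ on the integers or the reals above a fixed threshold $x_{\min}>0$, with $\Xi\subset(1,\infty)$ and $\gamma=\beta_0-1$. The assumptions clearly hold if $\beta_0<3$. Since $L$ is concave and the maximizers are consistent (Section \ref{sec:6.2}), the artificial constraints $\beta\in\Xi$ and $\lambda'\le\Lambda$ are inactive with probability tending to $1$ in the theorems below.

\emph{(b) The GIGP model.} Here $\theta=\rme^{-\lambda}$ and $w(j;\nu,\alpha)=(\alpha/2)^jK_{\nu+j}(\alpha)/j!$, where $K_\nu$ is the modified Bessel function, $\nu<0$ and $\alpha>0$. The index is $\gamma=-\nu$, and either or both of $\nu$ and $\alpha$ may be estimated (see Appendix \ref{sec:A}). The zero-truncated case $\alpha=0$ with a predefined $\nu\in(-1,0)$ is covered with $d=0$ and $w(j)=\Gamma(\nu+j)/j!$, $j\ge1$.

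\subsection{The tempered stable family}

For $0<\gamma<2$, put
\begin{equation*}
\Psi(\zeta)=\frac{\zeta^\gamma-\gamma\zeta}{\gamma(\gamma-1)},\qquad\text{so that}\quad\Psi(0)=\Psi'(1)=0,\quad\Psi''(\zeta)=\zeta^{\gamma-2}.
\end{equation*}
At $\gamma=1$, formulas are understood as limits; thus $\Psi(\zeta)=\zeta\log\zeta-\zeta$. There is a spectrally positive $\gamma$-stable variable $S$ with $\EE\,\rme^{-\zeta S}=\rme^{\Psi(\zeta)}$ for $\Re\zeta\ge0$ \cite{Zol}. Its density $p$ is carried by $(x_-,\infty)$, where $x_-=-1/(1-\gamma)$ if $\gamma<1$ and $x_-=-\infty$ otherwise.

Let $F_x(\zeta)=\Psi(\zeta)+x\zeta$. The \emph{tempered stable} law $\mathsf Q_z$, $z\ge0$, has density $p_z(x)=p(x)\,\rme^{-F_x(z)}$. The maximum likelihood estimate $\hat z=\hat z(x)$ minimizes $F_x$ over $[0,\infty)$. Put $x_+=1/(\gamma-1)$ if $\gamma>1$ and $x_+=\infty$ otherwise. Then $\hat z>0$ solves $\Psi'(\hat z)=-x$ for $x<x_+$, while $\hat z=0$ for $x\ge x_+$. Define the half-deviance and the tail of the deviance by
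\begin{equation*}
D(x)=F_x(z)-F_x(\hat z),\qquad G_\gamma(t;z)=\mathsf Q_z\bigl(2D(S)>t\bigr).
\end{equation*}
The function $D$ is convex and continuously differentiable, with $D'(x)=z-\hat z(x)$.

\section{Main results}\label{sec:3}

In Theorems \ref{th:main} and \ref{th:unif}, we fix $t>0$ and $0<\Lambda_0<\Lambda$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:1}--\ref{as:3}, the asymptotic size
\begin{equation*}
\Pi_\gamma(t)=\lim_{M\to\infty}\ \sup_{0\le\lambda\le\Lambda_0}\PP_\lambda\bigl(T_M(\lambda)>t\bigr)
\end{equation*}
exists and depends on the model only through $\gamma$.
\begin{itemize}
\item[\rm(a)] If $1/2\le\gamma<2$, then $\Pi_\gamma(t)=\PP(\chi^2_1>t)$.
\item[\rm(b)] If $0<\gamma<1/2$, then $\PP(\chi^2_1>t)<\Pi_\gamma(t)\le\PP(\chi^2_2>t)$. The upper bound is the limit of $\Pi_\gamma(t)$ as $\gamma\to0$.
\item[\rm(c)] The convergence $\PP_\lambda(T_M(\lambda)>t)\to\PP(\chi^2_1>t)$ holds uniformly in $\lambda\in[0,\Lambda_0]$ if and only if $\gamma=1/2$.
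\end{itemize}
\end{theorem}

This is deduced from three statements. The first is exact and is the heart of the paper.

\begin{theorem}[Wilks' inequality]\label{th:ineq}
If $1/2\le\gamma<2$, then
\begin{equation}\label{eq:ineq}
G_\gamma(t;z)\le\PP(\chi^2_1>t)\qquad(z\ge0,\ t>0),
\end{equation}
with equality when $\gamma=1/2$. For every $\gamma\in(0,2)$, we have $G_\gamma(t;z)\le\PP(\chi_2^2>t)$.
\end{theorem}

\begin{remark}
Up to a linear term, $n\Psi(\zeta)$ equals $\Psi(n^{1/\gamma}\zeta)$. Hence the deviance of a sample of size $n$ from $\mathsf Q_z$ has tail $G_\gamma(t;n^{1/\gamma}z)$, and \eqref{eq:ineq} holds for every $n$. In the terminology of dispersion models \cite{Jor}, this covers the Tweedie families with known dispersion and variance power $(2-\gamma)/(1-\gamma)\in[3,\infty)\cup(-\infty,0)$.
\end{remark}

The second statement concerns the pure power law. Write $\sinc u=u^{-1}\sin u$, $u_0=\pi/\max(1,\gamma)$ and
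\begin{equation*}
k_\gamma(u)=\frac{\sinc((\gamma-1)u)}{\sinc(\gamma u)}\left(\frac{\sinc u}{\sinc(\gamma u)}\right)^{1/(\gamma-1)}\qquad(0<u<u_0).
\end{equation*}

\begin{theorem}\label{th:null}
For $t>0$ and $0<\gamma<2$,
\begin{equation}\label{eq:null}
G_\gamma(t;0)=\frac1\pi\int_0^{u_0}\rme^{-t\,k_\gamma(u)/2}\,\rmd u.
\end{equation}
This is strictly decreasing in $\gamma$. It tends to $\PP(\chi^2_2>t)$ as $\gamma\to0$, equals $\PP(\chi^2_1>t)$ at $\gamma=1/2$, and tends to $\frac12\PP(\chi^2_1>t)$ as $\gamma\to2$.
\end{theorem}

The third statement links the two settings. Put $\ell_M=(c\,\Gamma(2-\gamma)M)^{1/\gamma}$.

\begin{theorem}\label{th:unif}
Under Assumptions \ref{as:1}--\ref{as:3},
\begin{equation*}
\sup_{0\le\lambda\le\Lambda_0}\bigl|\PP_\lambda\bigl(T_M(\lambda)>t\bigr)-G_\gamma(t;\ell_M\lambda)\bigr|\to0\qquad(M\to\infty).
\end{equation*}
The function $G_\gamma(t;z)$ is continuous in $z\ge0$ and tends to $\PP(\chi^2_1>t)$ as $z\to\infty$.
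\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Theorem \ref{th:unif}, $\Pi_\gamma(t)=\sup_{z\ge0}G_\gamma(t;z)\ge\PP(\chi^2_1>t)$. The upper bounds in (a) and (b), and the uniform convergence for $\gamma=1/2$, follow from Theorem \ref{th:ineq}. The remaining claims follow from Theorem \ref{th:null} on taking $\lambda=0$.
\end{proof}

\begin{remark}
In the GIGP model, $(\ell_M\lambda)^\gamma\sim\Gamma(2-\gamma)B$ as $\theta\to1$, where $B$ is the vertical scale of \cite{BNV}. So Wilks' theorem holds whenever the limit shape exists, and its failures occur in the chaotic regime.
\end{remark}

\begin{remark}
The nominal $5\%$ test of a pure power law has limiting size $G_\gamma(3.84;0)$. This decreases from about $14.7\%$ to $2.5\%$ as $\gamma$ runs from $0$ to $2$. The boundary calibration $\frac12\PP(\chi^2_1>t)$ of \cite{Chernoff,SL} understates the $p$-value for every $\gamma<2$. Formula \eqref{eq:null}, with any consistent estimate of $\gamma$, gives the correct asymptotic $p$-value.
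\end{remark}

\section{Polar representation of tempered stable laws}\label{sec:4}
\subsection{Paths of steepest descent}

Let $\HH$ be the open upper half-plane, and put $\phi(\zeta)=\Psi(\zeta)+1/\gamma$. Then $\phi(1)=\phi'(1)=0$. Comparing second derivatives gives
\begin{equation}\label{eq:scale}
F_x(\hat z\zeta)-F_x(\hat z)=\hat z^{\gamma}\phi(\zeta)\qquad(x<x_+).
\end{equation}
Write $\zeta=\rme^{a+\rmi u}$, and regard $\phi$ as an entire function of $a+\rmi u$; the prime still denotes differentiation in $\zeta$. Set
\begin{equation*}
q(u)=\frac{\sin((\gamma-1)u)}{\gamma-1},\qquad a(u)=\frac1{\gamma-1}\log\frac{\gamma\sin u}{\sin\gamma u}.
\end{equation*}
Direct calculation gives
\begin{equation}\label{eq:Im}
\Im\phi'=\rme^{(\gamma-1)a}q(u),\qquad\Im\phi=\frac{\rme^{\gamma a}\sin\gamma u-\gamma\,\rme^a\sin u}{\gamma(\gamma-1)}.
\end{equation}
If $\sin u\sin\gamma u>0$, then $\Im\phi$ has the sign of $(a-a(u))\sin\gamma u$, and
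\begin{equation}\label{eq:level}
\phi=\frac1\gamma-\frac{\rme^{a(u)}q(u)}{\sin\gamma u}\qquad\text{when }a=a(u).
\end{equation}

Let $\mathcal C$ be the curve $a=a(u)$, $0<u<u_0$. It joins $\zeta=1$ to infinity. Along it, $\phi$ is real, and it is strictly monotone because $\phi'\ne0$. Since $\phi<1/\gamma$ and $|\phi|\to\infty$, it decreases from $0$ to $-\infty$.

\begin{lemma}\label{lm:path}
For $x>x_-$ and $\sigma>0$, the equation $F_x(\zeta)=F_x(\hat z)-\sigma$ has a unique root in $\HH$. As $\sigma$ increases, the root traces a path from $\hat z$ to infinity, and
\begin{equation}\label{eq:p}
p(x)=\frac1\pi\int_0^\infty\rme^{F_x(\hat z)-\sigma}\,\partial_\sigma\Im\zeta\;\rmd\sigma.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Im}, $\Im F_x'>0$ on the convex set $\HH$, so $F_x$ is injective there. For $x<x_+$, the path is $\hat z\,\mathcal C$ by \eqref{eq:scale}. For $x\ge x_+$, the function $F_x$ is a positive multiple of $\zeta^\gamma+b\zeta$ with $b\ge0$. The path is then the ray $u=\pi/\gamma$ if $b=0$, and the curve $|\zeta|^{\gamma-1}=-b\sin u/\sin\gamma u$, $\pi/\gamma<u<\pi$, if $b>0$. On either of these,
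\begin{equation}\label{eq:tri}
\zeta^\gamma+b\zeta=-|\zeta|^\gamma\,\frac{\sin((\gamma-1)u)}{\sin u},
\end{equation}
which runs from $0$ to $-\infty$.

By Fourier inversion, $p(x)=\pi^{-1}\Im\int_0^{\rmi\infty}\rme^{F_x(\zeta)}\,\rmd\zeta$. In all cases, the argument of $\zeta$ tends to $u_0$ along the path. On the arc $|\zeta|=R$ between the path and the imaginary axis, $\Re F_x\le-c_xR^{\min(\gamma,1)}$ for large $R$, with $c_x>0$. For $\gamma\le1$, this holds for all $u\in[\pi/2,\pi]$. For $\gamma>1$, it holds because $\cos\gamma u<0$ on $[\pi/2,\pi/\gamma+\varepsilon]$ for small $\varepsilon$. So the contour can be replaced by the segment $[0,\hat z]$ followed by the path. The segment contributes a real number, and \eqref{eq:p} follows.
\end{proof}

\subsection{The representation}

Fix $z\ge0$. For $h>D(x)$, let $\zeta=\zeta(x,h)$ be the root of Lemma \ref{lm:path} with $\sigma=h-D(x)$. That is, $F_x(\zeta)=F_x(z)-h$. Define
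\begin{equation*}
\vartheta(x,h)=\arg(\zeta-z)\in(0,\pi).
\end{equation*}
Implicit differentiation gives $\partial_x\log(\zeta-z)=-1/F_x'(\zeta)=\partial_h\zeta$. Hence
\begin{equation}\label{eq:dtheta}
\partial_x\vartheta=\partial_h\Im\zeta=\frac{\Im F_x'(\zeta)}{|F_x'(\zeta)|^2}>0,
\end{equation}
and \eqref{eq:p} becomes
\begin{equation}\label{eq:polar}
p_z(x)=\frac1\pi\int_{D(x)}^\infty\rme^{-h}\,\partial_x\vartheta(x,h)\,\rmd h.
\end{equation}

Suppose that $z>0$. Then $D$ tends to infinity at both ends of $(x_-,\infty)$. As $x$ approaches an endpoint of the interval $\{D<h\}$, the root $\zeta$ approaches the value of $\hat z$ there. (We may ignore the single value of $h$ for which this endpoint is $x_+$.) This value exceeds $z$ at the left endpoint and is less than $z$ at the right one. So $\vartheta$ increases from $0$ to $\pi$ across the interval.

In other words, $S$ can be generated from a standard exponential variable $h$ and an independent uniform angle $\vartheta$. If $x_1<x_2$ are the solutions of $D(x)=s>0$, then \eqref{eq:polar} and Tonelli's theorem give
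\begin{equation}\label{eq:tail}
G_\gamma(2s;z)=\frac1\pi\int_s^\infty\rme^{-h}\bigl(\vartheta(x_1,h)+\pi-\vartheta(x_2,h)\bigr)\,\rmd h.
\end{equation}
The bracket is less than $\pi$, so
\begin{equation}\label{eq:two}
G_\gamma(2s;z)\le\rme^{-s}=\PP(\chi^2_2>2s).
\end{equation}
For comparison, polar coordinates for a pair of standard normal variables give
\begin{equation}\label{eq:BM}
\PP(\chi^2_1>2s)=\frac1\pi\int_s^\infty\rme^{-h}\cdot2\arccos\sqrt{s/h}\;\rmd h=\frac2\pi\int_0^{\pi/2}\rme^{-s/\cos^2u}\,\rmd u.
\end{equation}

\subsection{The pure power law}

\begin{proof}[Proof of Theorem \ref{th:null}]
For $z=0$, the function $D(x)=\hat z^\gamma/\gamma$ is nonincreasing, and $D(x)=s$ has one solution $x_1$. As above,
\begin{equation*}
G_\gamma(2s;0)=\frac1\pi\int_s^\infty\rme^{-h}\,\vartheta(x_1,h)\,\rmd h.
\end{equation*}
Here $\vartheta=u$ is the argument of a point of $\mathcal C$. By \eqref{eq:scale} and \eqref{eq:level}, $h=s(1-\gamma\phi)=s\,k_\gamma(u)$. Changing the order of integration gives \eqref{eq:null}.

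We have $-\log\sinc u=\sum_{n\ge1}c_nu^{2n}$ for $|u|<\pi$, with all $c_n>0$. Therefore
\begin{equation*}
\log k_\gamma(u)=\sum_{n\ge1}c_nu^{2n}\Bigl(\sum_{i=0}^{2n}\gamma^i-(\gamma-1)^{2n}\Bigr).
\end{equation*}
Each bracket is strictly increasing in $\gamma>0$ and vanishes at $\gamma=0$. Since $u_0$ is nonincreasing in $\gamma$, monotonicity follows. The three special values come from $k_{0+}=1$, $k_{1/2}(u)=\cos^{-2}(u/2)$, $k_2(u)=\cos^{-2}u$ and \eqref{eq:BM}.
\end{proof}

\section{Proof of Wilks' inequality}\label{sec:5}

The case $z=0$ of Theorem \ref{th:ineq} is contained in Theorem \ref{th:null}, and \eqref{eq:two} gives the $\chi^2_2$ bound. It remains to prove \eqref{eq:ineq} for $z>0$. We compare the integrands of \eqref{eq:tail} and \eqref{eq:BM} for each $h$ separately.

\subsection{A monotone quantity}\label{sec:5.1}

Fix $z,h>0$. On the interval $\{D<h\}$, put
\begin{equation*}
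r=\operatorname{sign}(z-\hat z)\sqrt{D},\qquad y=\sqrt{h-D},\qquad\omega=\arg(\rmi y-r)\in(0,\pi).
\end{equation*}
The angle $\omega$ is what $\vartheta$ would be in a Gaussian family. For $r\ne0$, define the difference quotients
\begin{equation*}
Q=\frac{\zeta-z}{\rmi y-r},\qquad Q_0=\frac{z-\hat z}{r}>0,
\end{equation*}
so that $\arg Q=\vartheta-\omega$. With $x$ fixed, let $Y(y)$ be the imaginary part of the root of Lemma \ref{lm:path} at $\sigma=y^2$.

\begin{lemma}\label{lm:key}
If $1/2\le\gamma<2$ and $r\ne0$, then
\begin{equation}\label{eq:key}
yY'(y)\ge Y(y)\qquad\text{and}\qquad\Re Q\ge Q_0.
\end{equation}
Both are equalities when $\gamma=1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:ineq}, given Lemma \ref{lm:key}]
Consider the continuous function
\begin{equation*}
n(x)=\frac{\sin(\vartheta-\omega)}{\sin\omega}=-\frac ry\sin\vartheta-\cos\vartheta.
\end{equation*}
For $r\ne0$, we have $\partial_xr=D'/(2r)=Q_0/2$, and so $\partial_x(r/y)=hQ_0/(2y^3)$. By \eqref{eq:dtheta}, $\partial_x\vartheta=Y'/(2y)$. Also $\sin\omega=y/\sqrt h$ and $\sin\vartheta=Y/(\sqrt h\,|Q|)$. Consequently,
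\begin{equation*}
n'(x)=\frac{\cos(\vartheta-\omega)}{\sin\omega}\,\frac{Y'}{2y}-\frac{hQ_0}{2y^3}\sin\vartheta
=\frac{\sqrt h\,Y}{2y^3|Q|}\left(\frac{yY'}{Y}\Re Q-Q_0\right)\ge0.
\end{equation*}
Thus $n$ is nondecreasing, and it is constant if $\gamma=1/2$. Moreover, $\Re Q>0$ gives $|\vartheta-\omega|<\pi/2$ for $r\ne0$.

Let $0<s<h$, and use subscripts for values at the points $x_1<x_2$ of \eqref{eq:tail}. Then $\omega_1=\pi-\omega_2=\arccos\sqrt{s/h}$, so $\sin\omega_1=\sin\omega_2$. The inequality $n(x_1)\le n(x_2)$ therefore gives $\vartheta_1-\omega_1\le\vartheta_2-\omega_2$, that is,
\begin{equation*}
\vartheta_1+\pi-\vartheta_2\le2\arccos\sqrt{s/h}.
\end{equation*}
Equality holds if $\gamma=1/2$. Now compare \eqref{eq:tail} with \eqref{eq:BM}.
\end{proof}

\subsection{A Pick function}

The signed root $\operatorname{sign}(\zeta-1)\sqrt{\phi(\zeta)}$ is a real-analytic diffeomorphism from $(0,\infty)$ onto $(r_0,\infty)$, where $r_0=-\gamma^{-1/2}$. Let $Z$ be its inverse. If $\gamma=1/2$, then $Z(r)=(1+r/\sqrt2)^2$.

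\begin{lemma}\label{lm:Pick}
Let $1/2<\gamma<2$. Then $Z$ continues analytically to $\HH$, and $Z(\rmi y)$ is the point of $\mathcal C$ where $\phi=-y^2$. Moreover, $\Im Z'\ge0$ on $\HH$.
\end{lemma}

\begin{proof}
We work in the plane of $v=a+\rmi u$. Put $u_1=\pi/\min(1,\gamma)$ and $u_2=2u_0$. The condition $1/2<\gamma<2$ is equivalent to $u_1<u_2$, and also to $|\gamma-1|\,u_2<\pi$. By the latter and \eqref{eq:Im},
\begin{equation}\label{eq:pos}
q(u)>0\quad\text{and}\quad\Im\phi'>0\qquad(0<u<u_2).
\end{equation}

The numbers $\sin u$ and $\sin\gamma u$ are both positive on $(0,u_0)$ and both negative on $(u_1,u_2)$. For $u_0\le u\le u_1$, formula \eqref{eq:Im} shows that $\Im\phi\ne0$. So, in the strip $0<u<u_2$, the function $\phi$ is real only on $\mathcal C$ and on the curve
\begin{equation*}
\mathcal C'\colon\quad a=a(u),\quad u_1<u<u_2.
\end{equation*}
Along $\mathcal C'$, the coordinate $a$ runs from $-\infty$ to $+\infty$, and $\phi>1/\gamma$ by \eqref{eq:level}. Consider the domain
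\begin{equation*}
\Omega=\{0<u\le u_1\}\cup\{u_1<u<u_2,\ a>a(u)\},
\end{equation*}
whose boundary in $\CC$ is $\RR\cup\mathcal C'$.

Since $\phi<0$ on $\mathcal C$, the function $\phi$ maps $\Omega$ into $\CC\setminus[0,\infty)$. This map is proper. Indeed, $\phi\ge0$ on $\partial\Omega$, while $\phi\to1/\gamma$ as $a\to-\infty$ and $|\phi|\to\infty$ as $a\to+\infty$. By \eqref{eq:pos}, it has no critical points. So it is a covering of a simply connected domain, hence a conformal bijection. It follows that $\sqrt\phi$, taken with values in $\HH$, maps $\Omega$ conformally onto $\HH$. Its boundary values on $\RR$ are the signed root. The exponential of its inverse is therefore the required continuation of $Z$, and $Z(\rmi y)\in\mathcal C$.

Differentiating $\phi(Z(r))=r^2$ gives $Z'=2\sqrt\phi/\phi'$. By \eqref{eq:pos},
\begin{equation*}
\arg Z'=\arg\sqrt\phi-\arg\phi'
\end{equation*}
is the difference of two harmonic functions on $\Omega$ with values in $(0,\pi)$. Both tend to $0$ at real $v>0$, and both tend to $\pi$ at real $v<0$. Near $\mathcal C'$ we have $\Im\phi<0$ in $\Omega$, because $(a-a(u))\sin\gamma u<0$. Hence $\arg\sqrt\phi\to\pi$ on $\mathcal C'$.

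Thus the bounded harmonic function $\arg Z'$ has nonnegative boundary values, except possibly at $v=0$ and at infinity. The maximum principle with finitely many exceptional points \cite[Theorem 3.6.9]{Ran} gives $0\le\arg Z'<\pi$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:key}}

Both inequalities in \eqref{eq:key} are unchanged if the $\zeta$-plane is dilated or $F_x$ is multiplied by a positive constant.

\medskip\noindent\underline{Case $x<x_+$}

\medskip\noindent
By \eqref{eq:scale}, we may assume that $\hat z=1$. Then $z=Z(r)$ and $\zeta=Z(\rmi y)$.

Suppose that $\gamma>1/2$. By Lemma \ref{lm:Pick}, $Z'$ is a Pick function, real and analytic on $(r_0,\infty)$. Nevanlinna's representation \cite[Ch.~II]{Don} gives
\begin{equation*}
Z'(\xi)=b_0+b_1\xi+\int_{(-\infty,r_0]}\left(\frac1{\tau-\xi}-\frac\tau{1+\tau^2}\right)\mu(\rmd\tau),
\end{equation*}
with real $b_0,b_1$ and a nonnegative measure $\mu$. For real $\rho>\tau$, the real part of $1/(\tau-\rho-\rmi y)$ is $-(\rho-\tau)/((\rho-\tau)^2+y^2)$, which increases with $y\ge0$. Hence
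\begin{equation}\label{eq:mono}
y\mapsto\Re Z'(\rho+\rmi y)\ \text{ is nondecreasing on $[0,\infty)$, for every $\rho>r_0$.}
\end{equation}
If $\gamma=1/2$, then $Z'$ is affine and the function in \eqref{eq:mono} is constant.

Now $Y(0)=0$ and $Y'(y)=\Re Z'(\rmi y)$, so \eqref{eq:mono} gives $yY'\ge Y$. It also gives
\begin{equation*}
\Re Q=\int_0^1\Re Z'\bigl((1-\tau)r+\rmi\tau y\bigr)\,\rmd\tau\ge\int_0^1Z'\bigl((1-\tau)r\bigr)\,\rmd\tau=Q_0.
\end{equation*}
Both are equalities for $\gamma=1/2$.

\medskip\noindent\underline{Case $x\ge x_+$}

\medskip\noindent
Here $1<\gamma<2$ and $\hat z=0$. We may assume that $F_x(\zeta)=\zeta^\gamma+b\zeta$ and that the root is $\zeta=\rme^{\rmi u}$, with $\pi/\gamma\le u<\pi$. Put $c_1=\pi-u$ and $c_2=\gamma u-\pi$, so that $c_1+c_2=(\gamma-1)u<\pi$. By the description of the path and \eqref{eq:tri},
\begin{equation*}
b=\frac{\sin c_2}{\sin c_1},\qquad\sigma=y^2=\frac{\sin(c_1+c_2)}{\sin c_1},\qquad r^2=z^\gamma+bz.
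\end{equation*}

We have $\Im F_x'(\zeta)=\gamma\sigma\sin u$ and $\zeta F_x'(\zeta)=-\gamma\sigma-(\gamma-1)b\zeta$. So, by \eqref{eq:dtheta},
\begin{equation*}
\frac{yY'}{Y}=\frac{2\gamma\sigma^2}{\gamma^2\sigma^2-(\gamma-1)\,b\,\bigl(2\gamma\sigma\cos c_1-(\gamma-1)b\bigr)}.
\end{equation*}
Since $2c_1+c_2=\pi-(2-\gamma)u$ lies in $(0,\pi)$,
\begin{equation*}
2\sigma\cos c_1=\frac{\sin(2c_1+c_2)+\sin c_2}{\sin c_1}\ge b.
\end{equation*}
The denominator above is therefore at most $\gamma^2\sigma^2$, and $yY'/Y\ge2/\gamma>1$.

Next, $\Re Q=(r(z-\cos u)+y\sin u)/(r^2+y^2)$ and $Q_0=z/r$. With $\tau=r/y$, the second inequality in \eqref{eq:key} reads
\begin{equation}\label{eq:goal}
z\le-\tau^2\cos u+\tau\sin u.
\end{equation}
The function $\sinc$ decreases on $(0,\pi)$. Using this and the weighted inequality of arithmetic and geometric means,
\begin{equation*}
\tau^2=\frac{z^\gamma\sin c_1+z\sin c_2}{\sin(c_1+c_2)}\ge\frac{c_1z^\gamma+c_2z}{c_1+c_2}\ge z^{\pi/u}.
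\end{equation*}
So $z\le\tau^{1+\delta}$, where $\delta=2u/\pi-1\in(0,1)$. Finally,
\begin{equation*}
\tau^\delta\le\delta\tau+1-\delta\le\tau\sin\frac{\pi\delta}2+\cos\frac{\pi\delta}2=-\tau\cos u+\sin u,
\end{equation*}
which proves \eqref{eq:goal}. This completes the proofs of Lemma \ref{lm:key} and Theorem \ref{th:ineq}.\qed

\section{Uniform approximation of the likelihood ratio}\label{sec:6}

We now prove Theorem \ref{th:unif}. Put $G_\gamma(t;\infty)=\PP(\chi^2_1>t)$. By compactness, it suffices to show that $G_\gamma(t;\cdot)$ is continuous on $[0,\infty]$ and that
\begin{equation}\label{eq:seq}
\PP_{\lambda_M}\bigl(T_M(\lambda_M)>t\bigr)\to G_\gamma(t;z_*)
\end{equation}
along any subsequence with $\lambda_M\to\lambda_*\in[0,\Lambda_0]$ and $z_M:=\ell_M\lambda_M\to z_*\in[0,\infty]$. The limit laws have no atoms in $(0,\infty)$, so convergence in distribution is enough. Stochastic orders below refer to $\PP_{\lambda_M}$.

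\subsection{Known nuisance parameter}

Let $\psi(\lambda)=\log W(\beta_0,\lambda)$, and fix $\varrho$ with $\gamma/2<\varrho<\min(\gamma,1)$. Since $x^{1-\varrho}\rme^{-\lambda x}\le\lambda^{\varrho-1}$ and $\EE_0\bigl((1+|g(X_1)|)X_1^\varrho\bigr)<\infty$, we have
\begin{equation}\label{eq:cov}
\EE_\lambda X_1+\bigl|\Cov_\lambda(g(X_1),X_1)\bigr|\le C\lambda^{\varrho-1}\qquad(0<\lambda\le\Lambda).
\end{equation}
Integration by parts and Assumption \ref{as:3} give $\EE_\lambda X_1^2\sim c\,\Gamma(2-\gamma)\lambda^{\gamma-2}$ as $\lambda\to0$. The squared mean is negligible by \eqref{eq:cov}, so
\begin{equation}\label{eq:var}
\psi''(\lambda)\sim c\,\Gamma(2-\gamma)\,\lambda^{\gamma-2}\quad(\lambda\to0),\qquad\psi''(\lambda)\asymp\lambda^{\gamma-2}\quad(0<\lambda\le\Lambda).
\end{equation}
Define $D_M=\max_\lambda L(\beta_0,\lambda)-L(\beta_0,\lambda_M)$.

\begin{lemma}\label{lm:oracle}
If $\lambda_*=0$, then $2D_M$ converges in distribution to the law with tail $G_\gamma(\cdot\,;z_*)$. Moreover, $G_\gamma(t;\cdot)$ is continuous on $[0,\infty]$.
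\end{lemma}

\begin{proof}
Let $z_*<\infty$. In the parameter $\zeta=\ell_M\lambda$, the likelihood ratio with respect to $\zeta=0$ is $\exp(-\zeta S_M-\Psi_M(\zeta))$, where
\begin{equation*}
S_M=\frac{\sum_iX_i+M\psi'(1/\ell_M)}{\ell_M},\qquad\Psi_M(\zeta)=M\Bigl(\psi\Bigl(\frac\zeta{\ell_M}\Bigr)-\psi(0)-\frac\zeta{\ell_M}\,\psi'\Bigl(\frac1{\ell_M}\Bigr)\Bigr).
\end{equation*}
We have $\Psi_M(0)=\Psi_M'(1)=0$. By \eqref{eq:var}, $\Psi_M''(\zeta)\to\zeta^{\gamma-2}$ and $\Psi_M''(\zeta)\le C\zeta^{\gamma-2}$. Hence $\Psi_M\to\Psi$ locally uniformly on $[0,\infty)$.

Under $\zeta=1$, the moment generating functions of $S_M$ converge near the origin, so the law of $S_M$ converges to $\mathsf Q_1$. Under $\zeta=z_M$, the law has a density relative to the former one, and this density converges locally uniformly. So that law converges vaguely, hence weakly, to the probability measure $\mathsf Q_{z_*}$.

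By Skorokhod's representation, assume that $S_M\to S$ almost surely. The concave functions $-\zeta S_M-\Psi_M(\zeta)$ converge locally uniformly to $-F_S(\zeta)$, which tends to $-\infty$ as $\zeta\to\infty$. Their maxima therefore converge, and $D_M\to D(S)$.

If $z_*=\infty$, use instead the parameter $\zeta=s_M(\lambda-\lambda_M)$, where $s_M^2=M\psi''(\lambda_M)$, and center $\sum_iX_i$ at its mean. Since $\lambda_M^2s_M^2\sim z_M^\gamma\to\infty$, the range of $\zeta$ exhausts $\RR$. By \eqref{eq:var}, the logarithmic Laplace transform converges to $\zeta^2/2$. The same argument then gives the $\chi^2_1$ limit for $2D_M$.

Applying both arguments to the family $\mathsf Q_z$ itself proves the continuity of $G_\gamma(t;\cdot)$.
\end{proof}

\subsection{Consistency}\label{sec:6.2}

Let $R(x;\beta)=\log w(x;\beta)-\log w(x;\beta_0)$. By Assumption \ref{as:1}, $R$ and its first two derivatives are Lipschitz in $\beta$, with an envelope whose second moment is bounded uniformly in $\lambda$. So their sample means converge in probability to their $\EE_{\lambda_*}$-expectations, uniformly on $\Xi$.

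Also, $\lambda_MM^{-1}\sum_iX_i$ converges in probability to $\lambda_*\EE_{\lambda_*}X_1$. This is interpreted as $0$ if $\lambda_*=0$, in which case it follows from \eqref{eq:cov}. For each $k$, uniformly in $(\beta,\lambda)$, we thus have
\begin{equation*}
\frac{L(\beta,\lambda)-L(\beta_0,\lambda_M)}M\le\EE_{\lambda_*}\bigl(R(X_1;\beta)-\lambda\min(X_1,k)\bigr)+\lambda_*\EE_{\lambda_*}X_1-\log\frac{W(\beta,\lambda)}{W(\beta_0,\lambda_*)}+o_p(1).
\end{equation*}
The deterministic part is continuous in $(\beta,\lambda)$. As $k\to\infty$, it decreases to minus the Kullback--Leibler divergence, which is strictly negative away from $(\beta_0,\lambda_*)$. By compactness, outside any open neighborhood of this point it is below a negative constant for some $k$. Hence the unrestricted maximizer $(\hat\beta,\hat\lambda)$, and the maximizer with $\lambda=\lambda_M$ fixed, both converge in probability to $(\beta_0,\lambda_*)$.

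If $\lambda_*>0$, the classical proof of Wilks' theorem now applies. Near $(\beta_0,\lambda_*)$, the Hessian of $-L/M$ is uniformly close to the covariance matrix of $(g(X_1),-X_1)$, which is positive definite by Assumption \ref{as:2}. The score at $(\beta_0,\lambda_M)$ satisfies Lyapunov's central limit theorem. The quadratic expansion of $L$ gives the $\chi^2_1$ limit, which is \eqref{eq:seq} because $z_*=\infty$.

\subsection{Estimating the nuisance parameter}

Let $\lambda_*=0$. By Lemma \ref{lm:oracle}, it remains to show that
\begin{equation}\label{eq:adapt}
T_M(\lambda_M)=2D_M+o_p(1).
\end{equation}
This is trivial if $d=0$. Otherwise, let $I=\Cov_0(g(X_1))$, which is positive definite, and put
\begin{equation*}
U(\lambda)=M^{-1/2}\sum_i\bigl(g(X_i)-\EE_\lambda g(X_1)\bigr),\qquad U=U(\lambda_M)=O_p(1).
\end{equation*}
The Hessian of $L$ in $\beta$ involves only $R$ and $W$. So, uniformly over any shrinking neighborhood of $(\beta_0,0)$, Taylor's formula gives
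\begin{equation}\label{eq:Taylor}
L(\beta_0+b/\sqrt M,\lambda)-L(\beta_0,\lambda)=b^\top U(\lambda)-\tfrac12\,b^\top(I+o_p(1))\,b.
\end{equation}
In particular, with $V=\frac12U^\top I^{-1}U$,
\begin{equation}\label{eq:restr}
\max_\beta L(\beta,\lambda_M)=L(\beta_0,\lambda_M)+V+o_p(1).
\end{equation}

Put $\bar\lambda=(\lambda+\lambda_M)/2$ and $J(\lambda)=M\bigl(\psi(\lambda)+\psi(\lambda_M)-2\psi(\bar\lambda)\bigr)$. Then
\begin{equation}\label{eq:J}
L(\beta_0,\lambda)-L(\beta_0,\lambda_M)=2\bigl(L(\beta_0,\bar\lambda)-L(\beta_0,\lambda_M)\bigr)-J(\lambda)\le2D_M-J(\lambda).
\end{equation}
Let $\Delta=|\lambda-\lambda_M|$ and $\lambda^+=\max(\lambda,\lambda_M)$. By \eqref{eq:var}, $J(\lambda)\ge C^{-1}M\Delta^2(\lambda^+)^{\gamma-2}$. Integrating \eqref{eq:cov} gives $|U(\lambda)-U|\le C\sqrt M\,\Delta\,(\lambda^+)^{\varrho-1}$. Together, these yield
\begin{equation}\label{eq:orth}
|U(\lambda)-U|^2\le C\,(\lambda^+)^{2\varrho-\gamma}J(\lambda),\qquad\text{where }2\varrho-\gamma>0.
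\end{equation}

Since $\hat\lambda=o_p(1)$, relations \eqref{eq:Taylor}, \eqref{eq:J} and \eqref{eq:orth} give
\begin{equation*}
0\le L(\hat\beta,\hat\lambda)-L(\beta_0,\lambda_M)\le O_p(1)-(1-o_p(1))\,J(\hat\lambda).
\end{equation*}
Hence $J(\hat\lambda)=O_p(1)$, and then $U(\hat\lambda)=U+o_p(1)$ by \eqref{eq:orth}. Using \eqref{eq:Taylor} once more,
\begin{equation}\label{eq:full}
L(\hat\beta,\hat\lambda)\le L(\beta_0,\lambda_M)+D_M+V+o_p(1).
\end{equation}

Conversely, let $\lambda^\circ$ maximize $L(\beta_0,\cdot)$. By \eqref{eq:J}, $J(\lambda^\circ)\le2D_M=O_p(1)$. So $\lambda^\circ=o_p(1)$ and $U(\lambda^\circ)=U+o_p(1)$. Taking $\lambda=\lambda^\circ$ and $b=I^{-1}U$ in \eqref{eq:Taylor} shows that equality holds in \eqref{eq:full}. Subtracting \eqref{eq:restr} gives \eqref{eq:adapt}, and Theorem \ref{th:unif} is proved.\qed

\section{Conclusion}\label{sec:7}

For parametric power laws with an exponential cutoff and density exponent in $(1,3)$, the usual likelihood ratio confidence sets are asymptotically valid, uniformly over the regular and chaotic regimes, exactly when the exponent is at least $3/2$. This includes Lotka's exponent $2$ and the scale-free range $(2,3)$. The reason is an exact domination of the tempered stable deviance, which holds even though the chi-squared limit itself fails. Below $3/2$, the $\chi^2_2$ calibration remains valid, and \eqref{eq:null} calibrates the test of a pure power law exactly in the limit.

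Two questions are left open. For $\gamma<1/2$, we have identified $\Pi_\gamma(t)$ as $\sup_zG_\gamma(t;z)$, but have not shown that the supremum is attained at $z=0$. Also, the lower threshold $x_{\min}$ is fixed throughout, and its selection from the data, as in \cite{CSN}, is not covered.

\appendix
\section{The assumptions in the GIGP model}\label{sec:A}

Put $b=\alpha^2/4$, and let $(\nu,b)$ range over a compact convex subset of $\{\nu<0,\ b>0\}$. Up to a factor independent of $j$, the GIGP weights are
\begin{equation*}
w_j=\frac1{j!}\int_0^\infty s^{\nu+j-1}\,\rme^{-s-b/s}\,\rmd s.
\end{equation*}
Derivatives of $\log w_j$ in $(\nu,b)$ are joint cumulants of $\log s$ and $-1/s$ under the normalized integrand. For large $j$, this density is at most twice the gamma density of shape $\nu+j$, uniformly in the parameters. So the derivatives of order at most three are $O(\log^3j)$. Together with the bound $w_j\le\Gamma(\nu+j)/j!$ for large $j$, this gives Assumption \ref{as:1}.

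The same comparison with the gamma law gives, as $j\to\infty$,
\begin{gather*}
\log w_j=(\nu-1)\log j+\frac{\nu(\nu-1)/2-b}{j}+o(1/j),\\
\partial_\nu\log w_j\sim\log j,\qquad\partial_b\log w_j\sim-1/j.
\end{gather*}
By the first formula, the frequencies determine $\lambda$, $\nu$ and $b$ in turn. By the other two, the functions in Assumption \ref{as:2} have distinct orders of growth, and so are linearly independent. Finally, $\sum_jw_j=b^\nu\,\Gamma(-\nu)$. Hence Assumption \ref{as:3} holds for a true value $\nu\in(-2,0)$, with $\gamma=-\nu$ and $c=b^{-\nu}/\Gamma(-\nu)$.

\begin{thebibliography}{99}

\bibitem{AG} Andrews, D.W.K., Guggenberger, P. Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory} {\bf 26} (2010), 426--468.

\bibitem{BMX} Battey, H., McCullagh, P., Xiang, D. Non-standard boundary behaviour in two-component mixture models. Preprint, 2025.

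\bibitem{BNV} Bogachev, L.V., Nuermaimaiti, R., Voss, J. Limit shape of the generalized inverse Gaussian-Poisson distribution. Preprint, 2023; arXiv:2303.08139.

\bibitem{BC} Broido, A.D., Clauset, A. Scale-free networks are rare. \emph{Nature Commun.} {\bf 10} (2019), 1017.

\bibitem{CDS} del Castillo, J., Daoudi, J., Serra, I. The full-tails gamma distribution applied to model extreme values. Preprint, 2012; arXiv:1211.0130.

\bibitem{CL} del Castillo, J., L\'opez-Ratera, A. Saddlepoint approximation in exponential models with boundary points. \emph{Bernoulli} {\bf 12} (2006), 491--500.

\bibitem{CM} Chakrabarty, A., Meerschaert, M.M. Tempered stable laws as random walk limits. \emph{Statist.\ Probab.\ Lett.} {\bf 81} (2011), 989--997.

\bibitem{Chernoff} Chernoff, H. On the distribution of the likelihood ratio. \emph{Ann.\ Math.\ Statist.} {\bf 25} (1954), 573--578.

\bibitem{CSN} Clauset, A., Shalizi, C.R., Newman, M.E.J. Power-law distributions in empirical data. \emph{SIAM Rev.} {\bf 51} (2009), 661--703.

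\bibitem{Don} Donoghue, W.F. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer: New York, 1974.

\bibitem{Har} Harremo\"es, P. Bounds on tail probabilities in exponential families. Preprint, 2016; arXiv:1601.05179.

\bibitem{Jor} J\o rgensen, B. \emph{The Theory of Dispersion Models}. Chapman \& Hall: London, 1997.

\bibitem{Kanter} Kanter, M. Stable densities under change of scale and total variation inequalities. \emph{Ann.\ Probab.} {\bf 3} (1975), 697--707.

\bibitem{Lawley} Lawley, D.N. A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika} {\bf 43} (1956), 295--303.

\bibitem{LR} Lugannani, R., Rice, S. Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv.\ in Appl.\ Probab.} {\bf 12} (1980), 475--490.

\bibitem{Ran} Ransford, T. \emph{Potential Theory in the Complex Plane}. Cambridge University Press: Cambridge, 1995.

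\bibitem{SL} Self, S.G., Liang, K.-Y. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J.~Amer.\ Statist.\ Assoc.} {\bf 82} (1987), 605--610.

\bibitem{Shuster} Shuster, J. On the inverse Gaussian distribution function. \emph{J.~Amer.\ Statist.\ Assoc.} {\bf 63} (1968), 1514--1516.

\bibitem{Sichel} Sichel, H.S. A bibliometric distribution which really works. \emph{J.~Amer.\ Soc.\ Inf.\ Sci.} {\bf 36} (1985), 314--321.

\bibitem{Wilks} Wilks, S.S. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann.\ Math.\ Statist.} {\bf 9} (1938), 60--62.

\bibitem{Zol} Zolotarev, V.M. \emph{One-Dimensional Stable Distributions}. American Mathematical Society: Providence, RI, 1986.

\end{thebibliography}
\end{document}
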